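\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbb D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\K}{(\mathbf K)}

\begin{document}

\title{On the number of switching directions of\\ time optimal controls for linear ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the fastest transfer to the origin for a controllable linear ODE with $n$ states and $m$ independent inputs, where the control lies in the Euclidean unit ball. Qin, Wang and Yu asked how many switching directions an optimal control has, and showed that there are at most two if $m=1$ or $m=n-1$. For all $2\le m\le n-2$, we construct a system whose optimal controls have arbitrarily many. More precisely, for each $\eps\in(0,1)$, one of its optimal controls has at least $c\eps^{-\kappa}$ switching directions at mutual distances at least $\eps$, where
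$$\kappa=\min\{m-1,\ [n/4],\ [(n-m)/2]\}.$$
We prove that no fixed system exceeds this order. For $m\ge2$, there is a system for which the switching directions along one optimal trajectory, continued backwards in time, are dense in the unit sphere if and only if $n\ge4(m-1)$. We also find the sharp exponent when the system may vary with $\eps$.
\end{abstract}

\noindent\textbf{Keywords.} Time optimal control, Switching direction, Metric entropy

\medskip
\noindent\textbf{2020 AMS Subject Classifications.} 49J15, 49K15, 93C15, 14P10

\section{Introduction}

{\bf Notation.} The integer part of $s$ is $[s]$. The cardinality and the Lebesgue measure of a set $E$ are $\sharp E$ and $|E|$. We use $\|\cdot\|$ for the Euclidean norm, $e_1,e_2,\dots$ for the standard basis, and $S^{m-1}$ for the unit sphere of $\R^m$. For $J\subset\{1,\dots,m\}$, the map $\pi_J:\R^m\to\R^J$ is the coordinate projection. For a bounded set $E$ and $\eps>0$, we put
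$$
\cN(E,\eps)\triangleq\max\{\sharp E': E'\subset E,\ \|v-v'\|\ge\eps\ \mbox{for all distinct}\ v,v'\in E'\}.
$$
This quantity is monotone and subadditive in $E$. A subset of $S^{m-1}$ is \emph{$\eps$-dense} if every unit vector is within distance $\eps$ of it.

\medskip
\noindent{\bf Control problem.} Let $A\in\R^{n\times n}$ and $B\in\R^{n\times m}\setminus\{0\}$, and consider
\begin{equation}\label{system}
x'(t)=Ax(t)+Bu(t),\qquad x(0)=x_0,\qquad \|u(t)\|\le1.
\end{equation}
Controls are piecewise continuous and left continuous. Let $\cX$ be the set of all $x_0\ne0$ which some control steers to $0$. For $x_0\in\cX$, the problem is to do so in the least time $T^*_{x_0}$. We use two facts from the paper \cite{QWY} of Qin, Wang and Yu.
\begin{enumerate}
\item[($\mathbf a_1$)] (\cite[Proposition 2.2]{QWY}) For $z\in\R^n$, put $f_z(s)\triangleq B^\top e^{A^\top s}z$. Each $x_0\in\cX$ has a unique optimal control $u^*_{x_0}$, and there is $z$ with $f_z\not\equiv0$ such that
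\begin{equation}\label{pmp}
u^*_{x_0}(t)=\lim_{s\downarrow T^*_{x_0}-t}\frac{f_z(s)}{\|f_z(s)\|},\qquad 0<t<T^*_{x_0}.
\end{equation}
\item[($\mathbf a_2$)] (\cite[Theorem 1.3]{QWY}) The control $u^*_{x_0}$ has at most $n-1$ discontinuities in any open subinterval of $(0,T^*_{x_0})$ of length at most $\min\{\pi/|\mathrm{Im}\,\lambda|:\lambda\in\sigma(A)\}$, where $\pi/0=+\infty$. Hence a subinterval of length $L$ contains at most $C(1+L)$ discontinuities, with $C$ depending only on $A$.
\end{enumerate}

\noindent{\bf Assumption.} We work under the following condition:
\begin{itemize}
\item[$\K$] \emph{$\rank B=m$ and $\rank(B,AB,\dots,A^{n-1}B)=n$.}
\end{itemize}
We make two comments on it.
\begin{enumerate}
\item[($\mathbf b_1$)] The condition is only a normalization. The set $\cX$ lies in the controllable subspace, and optimal controls take values in $(\ker B)^\perp$ by \eqref{pmp}. The restriction of \eqref{system} to these two spaces satisfies $\K$ and has the same optimal controls. So our upper bounds hold for every pair, once $m$ and $n$ are replaced by the two ranks in $\K$.
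\item[($\mathbf b_2$)] Under $\K$, we have $f_z\not\equiv0$ for all $z\ne0$. If also $\mathrm{Re}\,\lambda\le0$ for all $\lambda\in\sigma(A)$, then $\cX=\R^n\setminus\{0\}$ (see \cite[note ($\mathbf b_3$)]{QWY}).
\end{enumerate}

\noindent{\bf Motivations.} The first definition below comes from \cite{QWY}. The second describes one optimal trajectory continued indefinitely into the past.

\begin{definition}
A switching point of $u^*_{x_0}$ is a discontinuity $\hat t\in(0,T^*_{x_0})$. The unit vector $\lim_{t\uparrow\hat t}u^*_{x_0}(t)$ is the switching direction at $\hat t$. The (possibly empty) set of all switching directions of $u^*_{x_0}$ is denoted by $\D_{x_0}$.
\end{definition}

\begin{definition}
An optimal ray is a family $(x_T)_{T>0}\subset\cX$ such that $T^*_{x_T}=T$ and the optimal trajectory from $x_T$ is at $x_{T-t}$ at each time $t\in(0,T)$.
\end{definition}

Along an optimal ray, $\D_{x_T}$ increases with $T$, by the uniqueness in ($\mathbf a_1$).

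One of the questions raised in the introduction of \cite{QWY} is how many switching directions an optimal control has. Theorem 1.5 there places $\D_{x_0}$ in a finite union of subspaces determined by $(A,B)$. Theorem 4.1 there shows that, under $\K$,
\begin{equation}\label{two}
\sharp\D_{x_0}\le2\qquad\mbox{if}\ m=1\ \mbox{or}\ m=n-1.
\end{equation}
The other related results that we know concern a single switching or the number of switching points. Agrachev and Biolo \cite[Theorem 3.4]{AB} computed the one-sided limits of an extremal control at a nondegenerate switching of a nonlinear system with controls in a ball. The bound ($\mathbf a_2$) was extended to coupled heat equations in \cite{QWY2}. Dalin, Ovseevich and Margaliot \cite{DOM1,DOM2} obtained lower bounds, linear in the horizon, for the number of switching points of oscillatory single-input systems. There, the only directions are $\pm1$.

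Our aim is to find out how far \eqref{two} extends. It turns out that $\sharp\D_{x_0}$ can be unbounded whenever $2\le m\le n-2$. We therefore count the switching directions that can be told apart at a given resolution $\eps$, that is, we estimate $\cN(\D_{x_0},\eps)$.

\medskip
\noindent{\bf Main results.} For $1\le m\le n$, let
\begin{equation}\label{kappa}
\kappa=\kappa(n,m)\triangleq\min\Big\{m-1,\ \Big[\frac n4\Big],\ \Big[\frac{n-m}2\Big]\Big\}.
\end{equation}
Note that $\kappa\ge1$ if and only if $2\le m\le n-2$. We begin with the lower bound.

\begin{theorem}\label{lower}
Let $2\le m\le n-2$. There are a pair $(A,B)$ satisfying $\K$ with $\cX=\R^n\setminus\{0\}$, an optimal ray $(x_T)_{T>0}$ and a constant $c>0$ such that
\begin{equation}\label{lowerbound}
\cN(\D_{x_T},\eps)\ge c\min\{T,\ \eps^{-\kappa}\}\quad\mbox{for all}\ T\ge2\ \mbox{and}\ \eps\in(0,1).
\end{equation}
\end{theorem}

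Our second theorem says that no system does better, in either $T$ or $\eps$.

\begin{theorem}\label{upper}
Let $(A,B)$ satisfy $\K$. There is $C=C(A,B)>0$ such that
\begin{equation}\label{upperbound}
\cN(\D_{x_0},\eps)\le C\min\{1+T^*_{x_0},\ \eps^{-\kappa}\}\quad\mbox{for all}\ x_0\in\cX\ \mbox{and}\ \eps\in(0,1).
\end{equation}
\end{theorem}

We add some comments on these two theorems.
\begin{enumerate}
\item[($\mathbf c_1$)] Letting $\eps\to0$ in \eqref{lowerbound} gives $\sharp\D_{x_T}\ge cT$. If $m=n$, there is no switching, since $f_z$ has no zero. So for $m<n$, the two cases in \eqref{two} are the only ones in which $\sup_{x_0}\sharp\D_{x_0}$ is finite for all pairs satisfying $\K$.
\item[($\mathbf c_2$)] Theorem \ref{upper} allows any spectrum, any Jordan structure and any resonances. It does not follow from an inclusion of $\D_{x_0}$ in a set independent of $x_0$. Indeed, the union of all $\D_{x_0}$ can be the whole sphere while $\kappa=[m/2]$ (see Subsection \ref{ex2}).
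\item[($\mathbf c_3$)] The number $\kappa$ is the largest exponent among the systems of given dimensions. We do not compute the exponent of each individual system, which may be smaller. For instance, $\sharp\D_{x_0}\le n-1$ if $\sigma(A)\subset\R$.
\item[($\mathbf c_4$)] In general, the constant in front of $\eps^{-\kappa}$ has to depend on $(A,B)$. For $2\le m\le n-2$ and constants depending only on $n$ and $m$, the sharp exponent is $\min\{m-1,\,n-m-1,\,\kappa+1\}$ (see Theorem \ref{uniform}).
\end{enumerate}

The third theorem tells when the switching directions can fill the sphere.

\begin{theorem}\label{dense}
Let $2\le m\le n$. The following are equivalent:
\begin{description}
\item[$(i)$] $n\ge4(m-1)$.
\item[$(ii)$] Some pair satisfying $\K$ has an optimal ray for which $\bigcup_{T>0}\D_{x_T}$ is dense in $S^{m-1}$.
\item[$(iii)$] There is a pair satisfying $\K$ such that, for every $\eps>0$, the set $\D_{x_0}$ is $\eps$-dense in $S^{m-1}$ for some $x_0\in\cX$.
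\end{description}
\end{theorem}

The ideas behind the proofs, and their sources, are as follows.
\begin{enumerate}
\item[($\mathbf d_1$)] In our examples, $f_z$ is a sine times a quasi-periodic vector function, and each independent frequency of the latter uses four state variables. A common sine factor already occurs in the example on ($\mathbf A_4$) in \cite[Subsection 3.1]{QWY}, where $f_z$ is periodic.
\item[($\mathbf d_2$)] The main difficulty is the term $[n/4]$ in the upper bound, because the zeros of a general $f_z$ need not be periodic. We treat the phases of $e^{A^\top s}$ as free variables, as is usual in the mean motion problem (cf.\ \cite{DOM1,DOM2}), and prove a rank estimate on linear sections of the resulting orbits (Proposition \ref{rank}). The quadratic form in that proof is an analogue of the stress form in the second-order rigidity of frameworks \cite{CW}. To pass from ranks to $\cN$, we combine a Vitushkin-type counting lemma (cf.\ \cite{YC}) with the standard dominant term argument for exponential sums.
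\end{enumerate}

\noindent{\bf Plan of the paper.} Theorems \ref{lower}--\ref{dense} are proved in Section \ref{proofs}, and illustrated in Section \ref{examples}. Section \ref{further} treats systems that vary with $\eps$. The counting lemma is proved in Section \ref{appendix}.

\section{Proofs of main results}\label{proofs}

From now on, all pairs satisfy $\K$, and $M\triangleq A^\top$.

\subsection{Proof of Theorem \ref{lower}}

We first record some consequences of \eqref{pmp}. Part $(i)$ is the classical sufficiency of the maximum principle. The computation in part $(ii)$ is the one in \cite[Subsection 2.3]{QWY}.

\begin{lemma}\label{basic}
\begin{description}
\item[$(i)$] For each $z\ne0$, there is an optimal ray $(x_T)_{T>0}$ such that \eqref{pmp} holds with this $z$ for every initial state $x_T$.
\item[$(ii)$] Let $x_0$ and $z$ be as in \eqref{pmp}, let $T^*_{x_0}-s$ be a switching point, and let $w=e^{Ms}z$. Then $B^\top w=0$, and the switching direction is $B^\top M^kw/\|B^\top M^kw\|$, where $k\in\{1,\dots,n-1\}$ is the least integer with $B^\top M^kw\ne0$.
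\item[$(iii)$] We have $\bigcup_{x_0\in\cX}\D_{x_0}=S^{m-1}\cap B^\top M(\ker B^\top)$. This is the unit sphere of a subspace of dimension at most $\min\{m,n-m\}$.
\end{description}
\end{lemma}

\begin{proof}
$(i)$ For $0<t\le T$, let $u_T(t)\triangleq\lim_{s\downarrow T-t}f_z(s)/\|f_z(s)\|$. The limit exists because $f_z$ is analytic and not identically zero. Put $x_T\triangleq-\int_0^Te^{-At}Bu_T(t)\,dt$. Then $u_T$ steers $x_T$ to $0$ at time $T$, and
$$
-\langle e^{AT}x_T,z\rangle=\int_0^T\|f_z(T-t)\|\,dt>0.
$$
In particular, $x_T\in\cX$. If a control $u$ steered $x_T$ to $0$ at a time $T'<T$, the left side would equal $\int_0^{T'}\langle u(t),f_z(T-t)\rangle\,dt$, which is strictly smaller. So $u_T$ is optimal. Since $u_T(t+\cdot)=u_{T-t}$, the family $(x_T)$ is an optimal ray.

$(ii)$ By \eqref{pmp}, $B^\top w=f_z(s)=0$. Since $w\neq0$, condition $\K$ gives $k\le n-1$. It remains to use $f_z(s+\tau)=\tau^kB^\top M^kw/k!+O(\tau^{k+1})$.

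$(iii)$ In $(ii)$ we have $M^{k-1}w\in\ker B^\top$, which gives one inclusion. Conversely, let $v=B^\top Mw$ be a unit vector with $B^\top w=0$. For $z=e^{-M}w$, we have $f_z(1)=0$ and $f_z'(1)=v$. So $v\in\D_{x_2}$ for the ray in $(i)$.
\end{proof}

The next lemma builds a system of given dimensions from a prescribed $f_z$.

\begin{lemma}\label{realize}
Let $\Gamma\subset\{\mu\in\mathbb C:\mathrm{Re}\,\mu\le0\}$ be a set of $\ell$ numbers, closed under conjugation, such that the $2\ell$ numbers $\mu\pm i\pi$ $(\mu\in\Gamma)$ are distinct. Suppose that $2\ell\le n$ and $\ell\le n-m$, and put $m_0\triangleq\min\{m,\ell\}$. Let
$$g(s)=\sum_{\mu\in\Gamma}e^{\mu s}g_\mu,\qquad g_\mu\in\mathbb C^{m_0}\setminus\{0\},$$
be an $\R^{m_0}$-valued function with linearly independent components. Then there are a pair $(A,B)$ satisfying $\K$ with $\cX=\R^n\setminus\{0\}$, and an optimal ray, such that
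\begin{equation}\label{dirs}
(-1)^k\frac{g(k)}{\|g(k)\|}\in\D_{x_T}\quad\mbox{for every integer}\ k\in(0,T)\ \mbox{with}\ g(k)\ne0.
\end{equation}
Here $\R^{m_0}$ is identified with $\R^{m_0}\times\{0\}\subset\R^m$.
\end{lemma}

\begin{proof}
Let $\Sigma\triangleq\{\mu\pm i\pi:\mu\in\Gamma\}$. The real-valued linear combinations of the functions $e^{\lambda s}$, $\lambda\in\Sigma$, form a real space of dimension $2\ell$. Arrange a basis of it in a column $\varphi(s)=\sum_{\lambda\in\Sigma}e^{\lambda s}\varphi_\lambda$. Then $\varphi'=M_0\varphi$ for a real matrix $M_0$, whose eigenvalues $\lambda\in\Sigma$ are simple, with eigenvectors $\varphi_\lambda$. Also,
$$\sin(\pi s)g(s)=L_0\varphi(s)$$
for a real $m\times2\ell$ matrix $L_0$. Its range is $\R^{m_0}\times\{0\}$, because the components of $g$ are independent. Comparing coefficients gives $L_0\varphi_{\mu\pm i\pi}=\pm g_\mu/(2i)\ne0$.

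The assumptions imply $m-m_0\le n-2\ell$. So there is an $m\times(n-2\ell)$ matrix $L_1$ whose columns are nonzero and include $e_{m_0+1},\dots,e_m$. Let $M_1$ be a diagonal matrix of size $n-2\ell$ with distinct negative entries outside $\Sigma$. (Both matrices are absent if $n=2\ell$.) Define
$$
A^\top\triangleq\begin{pmatrix}M_0&0\\0&M_1\end{pmatrix},\qquad B^\top\triangleq(L_0,\ L_1),\qquad z\triangleq\begin{pmatrix}\varphi(0)\\0\end{pmatrix}.
$$
Then $\rank B=m$. The eigenvalues of $A^\top$ are simple, and no eigenvector is annihilated by $B^\top$. So $\K$ holds by the Hautus test, and $\cX=\R^n\setminus\{0\}$ by ($\mathbf b_2$). Finally, $f_z(s)=\sin(\pi s)g(s)$, and Lemma \ref{basic}$(i)$ gives \eqref{dirs}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
\emph{Step 1. The construction.} Let $\omega\triangleq(\omega_1,\dots,\omega_\kappa)$ with $\omega_j\triangleq2^{j/(\kappa+1)}$. The numbers $1,\omega_1,\dots,\omega_\kappa$ form a basis of a real number field over $\mathbb Q$. By Weyl's theorem, the sequence $(2\pi k\omega)_{k\ge1}$ is equidistributed in $\mathbb T^\kappa\triangleq(\R/2\pi\mathbb Z)^\kappa$. Moreover, such a vector is badly approximable \cite[Chapter II, \S4]{Sch}: there is $c_0>0$ with
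\begin{equation}\label{bad}
\max_j\operatorname{dist}(k\omega_j,\mathbb Z)\ge c_0k^{-1/\kappa}\quad\mbox{for all integers}\ k\ge1.
\end{equation}
Take $\ell=2\kappa$. By \eqref{kappa}, we have $2\ell\le n$, $\ell\le n-m$ and $\kappa+1\le m_0\le2\kappa$. Define $h:\mathbb T^\kappa\to\R^{m_0}$ by
\begin{equation}\label{h}
h(\theta)\triangleq\Big(\cos\theta_1,\dots,\cos\theta_\kappa,\ \sum_{j=1}^\kappa\sin\theta_j,\ \sin\theta_2,\dots,\sin\theta_{m_0-\kappa}\Big),
\end{equation}
where the entries after the sum are absent if $m_0=\kappa+1$. Lemma \ref{realize} applies to $g(s)\triangleq h(\pi s\omega)$, with $\Gamma=\{\pm i\pi\omega_j:1\le j\le\kappa\}$. Put $\Phi\triangleq h/\|h\|$ on the set where $h\ne0$. By \eqref{dirs},
\begin{equation}\label{Phi}
\Phi(2\pi k\omega)\in\D_{x_T}\quad\mbox{if}\ 1\le k<T/2\ \mbox{and}\ h(2\pi k\omega)\ne0.
\end{equation}
Since $g(1)\neq0$, we also have $\D_{x_T}\ne\emptyset$ for $T\ge2$.

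\smallskip
\noindent\emph{Step 2. The estimate.} At $\theta^0\triangleq(\pi/2,\dots,\pi/2)$, we have $\partial_jh=-e_j$ for $j\le\kappa$, while the $(\kappa+1)$-th entry of $h$ is nonzero. So $d\Phi(\theta^0)$ is injective, and $\Phi$ is bi-Lipschitz on a small cube $O$ centered at $\theta^0$.

By equidistribution, there are $c_1>0$ and $N_0\ge1$ such that, for $N\ge N_0$, at least $c_1N$ of the points $2\pi k\omega$, $1\le k\le N$, lie in $O$. By \eqref{bad}, their images under $\Phi$ have mutual distances at least $c_2N^{-1/\kappa}$, with $c_2>0$ independent of $N$. Given $T\ge2$ and $\eps\in(0,1)$, take
$$N\triangleq\big[\min\{T/3,\ (c_2/\eps)^\kappa\}\big].$$
If $N\ge N_0$, then \eqref{Phi} gives $\cN(\D_{x_T},\eps)\ge c_1N$. If $N<N_0$, then $\min\{T,\eps^{-\kappa}\}$ is bounded by a constant, and $\cN(\D_{x_T},\eps)\ge1$. In both cases, \eqref{lowerbound} holds for a suitable $c$.
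\end{proof}

\subsection{Proof of Theorem \ref{upper}}

Let $\lambda_1,\dots,\lambda_r$ be the distinct eigenvalues of $M$ with positive imaginary part, and let $\lambda_{r+1},\dots,\lambda_{r'}$ be the distinct real ones. Let $\Pi_j$ be the real spectral projection associated with $\{\lambda_j,\bar\lambda_j\}$. The real Jordan form gives
$$
M=H+X_0+\sum_{j=1}^r(\mathrm{Im}\,\lambda_j)X_j,\qquad H\triangleq\sum_{j=1}^{r'}(\mathrm{Re}\,\lambda_j)\Pi_j.
$$
Here $X_0$ is nilpotent, $X_j=\Pi_jX_j$ and $X_j^2=-\Pi_j$ for $1\le j\le r$, and all these real matrices commute. For $\xi=(\xi_0,\dots,\xi_r)\in\R^{r+1}$, put
$$G(\xi)\triangleq\exp\Big(\sum_{j=0}^r\xi_jX_j\Big).$$
This matrix is a polynomial in $\xi_0$ and in $\cos\xi_j$, $\sin\xi_j$ $(1\le j\le r)$. Moreover,
\begin{equation}\label{flow}
e^{Ms}=G(s,\ s\,\mathrm{Im}\,\lambda_1,\ \dots,\ s\,\mathrm{Im}\,\lambda_r)\,e^{Hs}.
\end{equation}
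The following proposition is the core of the proof.

\begin{proposition}\label{rank}
Let $y\in\R^n$, let $\Omega$ be an open subset of a Euclidean space, and let $\xi:\Omega\to\R^{r+1}$ be smooth. Suppose that $w\triangleq G(\xi)y$ satisfies $B^\top w=0$ on $\Omega$. Then, at every point of $\Omega$:
\begin{description}
\item[$(i)$] $\rank dw\le(n-m)/2$;
\item[$(ii)$] $\rank d(B^\top M^kw)\le n/4$ for every integer $k\ge1$.
\end{description}
\end{proposition}

\begin{proof}
\emph{Step 1. Reductions.} Let $y_j\triangleq\Pi_jy$, and let $p_j\ge0$ be the least integer with $X_0^{p_j}y_j=0$. Let $V_j$ be the smallest $M$-invariant subspace containing $y_j$, and put $V\triangleq\bigoplus_jV_j$. Then $w$ takes values in $V$.

For $j\le r$, the vectors $X_0^ly_j$ and $X_jX_0^ly_j$ $(0\le l<p_j)$ form a basis of $V_j$. For $j>r$, the vectors $X_0^ly_j$ $(0\le l<p_j)$ do. The coordinates of $\Pi_jw$ in these bases are
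\begin{equation}\label{coord}
\frac{\xi_0^l}{l!}\cos\xi_j,\quad\frac{\xi_0^l}{l!}\sin\xi_j\quad(j\le r),\qquad\qquad\frac{\xi_0^l}{l!}\quad(j>r).
\end{equation}
Define
$$
\Lambda_1\triangleq\{1\le j\le r:p_j=1\},\quad\Lambda_2\triangleq\{1\le j\le r:p_j\ge2\},\quad R\triangleq\{j>r:p_j\ge2\},
$$
and $\Lambda\triangleq\{0\}\cup\Lambda_1\cup\Lambda_2$. The function $w$ involves only the $\xi_j$ with $j\in\Lambda$, and we discard the others. If $X_0y=0$, it does not involve $\xi_0$ either, and we replace $\xi_0$ by $0$.

If $(i)$ or $(ii)$ failed at one point, it would fail on an open set. Every nonempty open set contains a ball on which each subfamily of $(\xi_j)_{j\in\Lambda}$ has constant rank. So we may assume that $\Omega$ is such a ball.

\smallskip
\noindent\emph{Step 2. Proof of $(i)$.} Since $w$ takes values in $\ker B^\top$, the functions \eqref{coord} span a space $\mathcal F$ of dimension at most $n-m$. Choose a maximal $J\subset\Lambda\setminus\{0\}$ such that the $d\xi_j$, $j\in J$, are linearly independent. Then $\mathcal F$ contains the $2\,\sharp J$ independent functions $\cos\xi_j$, $\sin\xi_j$ $(j\in J)$. This proves $(i)$ if $\rank d\xi=\sharp J$.

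Otherwise $\rank d\xi=\sharp J+1$. Then $\xi_0$ and the $\xi_j$, $j\in J$, are part of a local coordinate system, in which each $\xi_q$ with $q\in\Lambda\setminus\{0\}$ is independent of $\xi_0$. Since $d\xi_0\ne0$, we have $X_0y\ne0$, so $p_q\ge2$ for some $q$. If $q>r$, or if $q\le r$ and $\xi_q$ is constant, then $\mathcal F$ contains $1$ and $\xi_0$. In the remaining case, $\mathcal F$ contains $\xi_0\cos\xi_q$ and $\xi_0\sin\xi_q$, and $d\xi_q\ne0$. In either case, these two functions and the previous $2\,\sharp J$ are linearly independent, as one sees by differentiating a linear relation with respect to $\xi_0$. Hence $2\rank dw\le2\rank d\xi\le n-m$.

\smallskip
\noindent\emph{Step 3. A claim on partial ranks.} Let $\Psi\triangleq B^\top M^kw$ and fix $a\in\Omega$. For $F\subset\Lambda$, put
$$
\cT_F\triangleq\{\tau:d\xi_j(a)\tau=0\ \mbox{for all}\ j\in\Lambda\setminus F\},\qquad\rho(F)\triangleq\dim\big(d\Psi(a)\cT_F\big).
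$$
Thus $\rho(F)$ is the rank of $\Psi$ when only the variables indexed by $F$ may move. We must show that $\rho(\Lambda)\le n/4$. For $F'\subset F$,
\begin{equation}\label{freeze}
\rho(F)\le\rho(F')+\dim(\cT_F/\cT_{F'}).
\end{equation}
The last dimension is the rank of the family $(d\xi_j)_{j\in F\setminus F'}$ on $\cT_F$. By Step 1, it does not depend on $a$. Consider the condition
\begin{equation}\label{star}
\mbox{the}\ d\xi_j,\ j\in\{0\}\cup\Lambda_2,\ \mbox{are linearly independent, and}\ \sharp R\le1.
\end{equation}
We call $F$ \emph{good} if $F=I\cup E$, where $I\subset\Lambda_1$ and one of the following holds:
\begin{itemize}
\item $E=\emptyset$;
\item $E=\{0\}$, and \eqref{star} holds;
\item $E=\{0,q\}$ with $q\in\Lambda_2$, \eqref{star} holds, and $X_0^2y=0$.
\end{itemize}
We claim that
\begin{equation}\label{half}
\rho(F)\le\sharp F/2\quad\mbox{for every good}\ F.
\end{equation}

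\smallskip
\noindent\emph{Step 4. Proof of \eqref{half}, by induction on $\sharp F$.} Clearly $\rho(\emptyset)=0$. Let $F=I\cup E$ be good and nonempty. If the $d\xi_j$, $j\in E$, are linearly dependent on $\cT_F$, then $1\le\sharp E\le2$, and \eqref{freeze} and the induction hypothesis give
$$\rho(F)\le\sharp I/2+\sharp E-1\le\sharp F/2.$$
So we assume that they are independent on $\cT_F$. This includes the case $E=\emptyset$.

Put $W\triangleq B^\top\big(\bigoplus_{j\in I}V_j\big)$. We first show that
\begin{equation}\label{inW}
B^\top X_jV\subset W\quad\mbox{for all}\ j\in F.
\end{equation}
For $j\in I$, this holds because $X_jV\subset V_j$. Let $j\in E$. By the constancy of the ranks, at every point of $\Omega$ there is a tangent vector $\tau$ with $d\xi_j(\tau)=1$ and $d\xi_l(\tau)=0$ for all $l\in\Lambda\setminus(I\cup\{j\})$. Differentiating $B^\top w=0$ along $\tau$, we obtain
$$
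B^\top X_jw=-\sum_{l\in I}d\xi_l(\tau)B^\top X_lw\in W\quad\mbox{at every point of}\ \Omega.
$$
Let $V'\triangleq\bigoplus_{l\in\Lambda_2\cup R}V_l$. The matrix $X_j$ vanishes on the other summands of $V$. By \eqref{star}, the functions \eqref{coord} that belong to $V'$ are linearly independent on $\Omega$. So the $V'$-components of the values of $w$ span $V'$, and \eqref{inW} follows.

In the rest of this step, everything is evaluated at $a$. For $c\in\R^F$, write $X_c\triangleq\sum_{j\in F}c_jX_j$, and define
$$
\mathcal Lc\triangleq B^\top X_cw,\qquad U\triangleq\{(d\xi_j(\tau))_{j\in F}:\tau\in\cT_F\}\subset\R^F.
$$
By \eqref{inW}, $\mathcal L$ maps $\R^F$ into $W$. Since $B^\top w\equiv0$, we have $U\subset\ker\mathcal L$. Moreover,
$$d\Psi(\cT_F)=\{B^\top X_cM^kw:c\in U\}\subset W,$$
again by \eqref{inW}. Hence $\rho(F)\le\min\{\dim U,\dim W\}$. If $\mathcal L$ is onto $W$, then $\dim U+\dim W\le\sharp F$, and \eqref{half} follows.

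If $\mathcal L$ is not onto, choose $\eta\in W\setminus\{0\}$ orthogonal to its range, and consider the quadratic form
$$Q(c)\triangleq\langle\eta,B^\top X_c^2w\rangle,\qquad c\in\R^F.$$
This form vanishes on $U$. Indeed, let $c\in U$ correspond to $\tau\in\cT_F$. By the constant rank theorem, $\tau$ is the velocity at $a$ of a smooth curve along which the $\xi_j$, $j\in\Lambda\setminus F$, are constant. Differentiating $B^\top w=0$ twice along it gives $B^\top X_c^2w+\mathcal Lc'=0$ for some $c'\in\R^F$. Hence $Q(c)=0$.

For $j\in I$ and $l\in F\setminus\{j\}$, we have $X_jX_l=0$ on $V$. Therefore
$$
Q(c)=-\sum_{j\in I}\langle\eta,B^\top\Pi_jw\rangle c_j^2+Q_E(c),\qquad
Q_E(c)=\begin{cases}0,&E=\emptyset,\\ \alpha c_0^2,&E=\{0\},\\ \alpha c_q^2+\beta c_0c_q,&E=\{0,q\},\end{cases}
$$
for some real $\alpha,\beta$. In the third case, the term $c_0^2$ is absent because $X_0^2y=0$. For $j\in I$, the vectors $\Pi_jw$ and $X_jw$ span $V_j$, and $\eta\perp B^\top X_jw$. Since $\eta$ is not orthogonal to $W$, at least one coefficient in the sum over $I$ is nonzero.

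Let $J\subset F$ be the set of indices of the variables that actually occur in $Q$. Then $J\ne\emptyset$, and the formula above shows that $Q$ is nondegenerate as a form on $\R^J$. The set $F\setminus J$ is good, because in the third case $0\in J$ implies $q\in J$. The projection of $U$ to $\R^J$ has dimension $\dim(\cT_F/\cT_{F\setminus J})$. A nondegenerate quadratic form vanishes on it, so this dimension is at most $\sharp J/2$. By \eqref{freeze} and the induction hypothesis,
$$\rho(F)\le\sharp(F\setminus J)/2+\sharp J/2=\sharp F/2.$$
This proves \eqref{half}.

\smallskip
\noindent\emph{Step 5. Proof of $(ii)$.} Put $r_1\triangleq\sharp\Lambda_1$ and $r_2\triangleq\sharp\Lambda_2$, so that $n\ge\dim V\ge2r_1+4r_2$. In each of the following cases, we compare $\Lambda$ with a good set by \eqref{freeze} and apply \eqref{half}.
\begin{itemize}
\item The $d\xi_j$, $j\in\{0\}\cup\Lambda_2$, are dependent. Using $\Lambda_1$, we get $\rho(\Lambda)\le r_1/2+r_2\le n/4$.
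\item We have $\sharp R\ge2$. Then $n\ge2r_1+4r_2+4$. Using $\Lambda_1$, we get $\rho(\Lambda)\le r_1/2+r_2+1\le n/4$.
\item Condition \eqref{star} holds, $X_0^2y=0$, and there is $q\in\Lambda_2$. Using $\Lambda_1\cup\{0,q\}$, we get $\rho(\Lambda)\le(r_1+2)/2+r_2-1\le n/4$.
\item Condition \eqref{star} holds, and either $X_0^2y\ne0$ or $\Lambda_2=\emptyset$. Since $d\xi_0\ne0$, we have $X_0y\ne0$. So either $R\ne\emptyset$, or $p_j\ge3$ for some $j\in\Lambda_2$. In both situations $n\ge2r_1+4r_2+2$. Using $\Lambda_1\cup\{0\}$, we get $\rho(\Lambda)\le(r_1+1)/2+r_2\le n/4$.
\end{itemize}
These cases are exhaustive.
\end{proof}

For $y\in\R^n$, define
$$
D(y)\triangleq\bigcup_{k=1}^{n-1}\Big\{\frac{B^\top M^kw}{\|B^\top M^kw\|}:\ w\in G(\R^{r+1})y,\ B^\top w=0,\ B^\top M^kw\ne0\Big\}.
$$
Let $x_0$ and $z$ be as in \eqref{pmp}. By Lemma \ref{basic}$(ii)$ and \eqref{flow},
\begin{equation}\label{inD}
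\mbox{the direction at a switching point}\ T^*_{x_0}-s\ \mbox{belongs to}\ D(e^{Hs}z).
\end{equation}

\begin{lemma}\label{dim}
The set $\{(y,v):v\in D(y)\}$ is semialgebraic, and $\dim D(y)\le\kappa$ for every $y\in\R^n$.
\end{lemma}

\begin{proof}
We regard $G$ as a polynomial map on $\R\times(S^1)^r$. The first assertion then follows from the Tarski--Seidenberg theorem. For fixed $y$, the equation $B^\top Gy=0$ defines an algebraic subset of $\R\times(S^1)^r$. It is a finite union of smooth semialgebraic manifolds, each of which is a point or is diffeomorphic to an open cube \cite[Proposition 2.9.10]{BCR}. On each cube the angles $\xi_1,\dots,\xi_r$ can be chosen smoothly, so Proposition \ref{rank} applies. The image of a smooth semialgebraic map has dimension equal to the maximal rank of the map. Hence $\dim D(y)\le\min\{n/4,(n-m)/2\}$. Finally, $D(y)\subset S^{m-1}$.
\end{proof}

The sets in \eqref{inD} move with $s$, and their union can have dimension $\kappa+1$. We will show that, outside time intervals of total length $O(1+\ln(1/\eps))$, they stay in boundedly many sets which are $\kappa$-dimensional at the resolution $\eps$.

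\begin{proof}[Proof of Theorem \ref{upper}]
The bound $C(1+T^*_{x_0})$ follows from ($\mathbf a_2$). If $\kappa=0$, then $\min\{m,n-m\}\le1$, and $\sharp\D_{x_0}\le2$ by Lemma \ref{basic}$(iii)$. So let $\kappa\ge1$. Below, $C$ denotes constants depending only on $(A,B)$, and $I$ runs over the subsets of $\{1,\dots,m\}$ with $\kappa+1$ elements. For a polynomial $p$ on $\R^I$, let $\|p\|_\infty$ be the maximum of $|p|$ on $[-1,1]^I$.

\smallskip
\noindent\emph{Step 1. Equations for $D(y)$.} By Lemma \ref{dim}, the set $\{(y,\zeta):\zeta\in\pi_ID(y)\}$ is a Boolean combination of sign conditions on a finite family $\mathcal P_I$ of polynomials $P(y,\zeta)$. For every $y$ and every $v\in D(y)$,
\begin{equation}\label{eqn}
\mbox{there is}\ P\in\mathcal P_I\ \mbox{with}\ P(y,\pi_Iv)=0\ \mbox{and}\ P(y,\cdot)\not\equiv0.
\end{equation}
Indeed, otherwise every $P(y,\cdot)$ would have constant sign near $\pi_Iv$. Then $\pi_ID(y)$ would have an interior point, which contradicts $\dim D(y)\le\kappa$. Let $\nu\ge1$ bound the total degrees of all polynomials in all $\mathcal P_I$.

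\smallskip
\noindent\emph{Step 2. Sublevel sets.} Let $\mathbf p=(p_I)_I$ be a family of polynomials of degree at most $\nu$ with $\|p_I\|_\infty=1$. We show that
\begin{equation}\label{sub}
Y_{\mathbf p}\triangleq\{v\in[-1,1]^m:|p_I(\pi_Iv)|\le\eps^{m\nu}\ \mbox{for all}\ I\}\quad\mbox{satisfies}\quad\cN(Y_{\mathbf p},\eps)\le C\eps^{-\kappa}.
\end{equation}
The Brudnyi--Ganzburg inequality \cite{BG} states that
$$\max_{[-1,1]^l}|p|\le\big(4l\,2^l/|Z|\big)^\nu\sup_Z|p|$$
for every polynomial $p$ of degree at most $\nu$ and every $Z\subset[-1,1]^l$ of positive measure. So the subset of $[-1,1]^I$ on which $|p_I|\le\eps^{m\nu}$ has measure at most $C\eps^m$. It follows that $|\pi_JY_{\mathbf p}|\le C\eps^m$ when $\sharp J\ge\kappa+1$. When $\sharp J\le\kappa$, we have $|\pi_JY_{\mathbf p}|\le2^\kappa$.

By \cite[Theorem 3]{Mil}, the number of connected components of a set defined by non-strict polynomial inequalities is bounded in terms of the number of variables and the sum of the degrees. So every affine section of $Y_{\mathbf p}$ has at most $C$ components. Now \eqref{sub} follows from Lemma \ref{grid}.

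\smallskip
\noindent\emph{Step 3. Exceptional times.} Fix $x_0\in\cX$ and take $z$ from \eqref{pmp}. Let $\mathcal B$ be the finite set of sums of at most $\nu$ of the numbers $\mathrm{Re}\,\lambda_j$, where repetitions and the empty sum are allowed. For $P\in\mathcal P_I$, we can write
\begin{equation}\label{expand}
P(e^{Hs}z,\zeta)=\sum_{\beta\in\mathcal B}e^{\beta s}P_\beta(\zeta).
\end{equation}
The polynomials $P_\beta$ have degree at most $\nu$. They depend on $z$, but not on $s$. Put $\delta\triangleq\eps^{m\nu}/\sharp\mathcal B$. We call $s$ \emph{exceptional} if
$$
\delta\le\frac{e^{\beta s}\|P_\beta\|_\infty}{e^{\beta's}\|P_{\beta'}\|_\infty}\le\frac1\delta
$$
for some $I$, some $P\in\mathcal P_I$ and some $\beta\ne\beta'$ with $P_\beta\ne0$ and $P_{\beta'}\ne0$. Each such condition defines an interval of length $2\ln(1/\delta)/|\beta-\beta'|$, whatever $z$ is, and there are at most $C$ conditions. By ($\mathbf a_2$), at most $C(1+\ln(1/\eps))$ switching points $T^*_{x_0}-s$ have an exceptional $s$.

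\smallskip
\noindent\emph{Step 4. The other times.} Let $v$ be the direction at a switching point $T^*_{x_0}-s$, where $s$ is not exceptional. By \eqref{inD}, for each $I$ we can choose $P$ as in \eqref{eqn}, with $y=e^{Hs}z$. Let $\beta$ maximize $e^{\beta s}\|P_\beta\|_\infty$. The maximum is positive because $P(y,\cdot)\not\equiv0$. Since $s$ is not exceptional and \eqref{expand} vanishes at $\zeta=\pi_Iv$,
$$
|P_\beta(\pi_Iv)|\le\sum_{\beta'\ne\beta}e^{(\beta'-\beta)s}\|P_{\beta'}\|_\infty\le\eps^{m\nu}\|P_\beta\|_\infty.
$$
Thus $v\in Y_{\mathbf p}$, where each $p_I$ is one of the polynomials $P_\beta/\|P_\beta\|_\infty$ with $P\in\mathcal P_I$ and $\beta\in\mathcal B$. For our fixed $z$, there are at most $C$ such families $\mathbf p$. By \eqref{sub} and Step 3,
$$\cN(\D_{x_0},\eps)\le C\eps^{-\kappa}+C\big(1+\ln(1/\eps)\big).$$
Since $\kappa\ge1$, this gives \eqref{upperbound}.
\end{proof}

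\subsection{Proof of Theorem \ref{dense}}

\begin{proof}[Proof of Theorem \ref{dense}]
$(ii)\Rightarrow(iii)$. This holds because $\D_{x_T}$ increases with $T$ and $S^{m-1}$ is compact.

$(iii)\Rightarrow(i)$. If $\D_{x_0}$ is $\eps$-dense, a maximal subset with mutual distances at least $\eps$ is $2\eps$-dense. Comparing areas, we get $\cN(\D_{x_0},\eps)\ge c(m)\eps^{-(m-1)}$. Theorem \ref{upper} then forces $\kappa\ge m-1$, and so $n\ge4(m-1)$.

$(i)\Rightarrow(ii)$. Since $m\ge2$, we have $n-m\ge3m-4\ge2(m-1)$, and hence $\kappa=m-1$. Take the system and the ray from the proof of Theorem \ref{lower}. Here $m_0=m$, and \eqref{h} reads
$$h(\theta)=\Big(\cos\theta_1,\dots,\cos\theta_\kappa,\ \sum_{j=1}^\kappa\sin\theta_j\Big).$$
By \eqref{Phi}, the closure of $\bigcup_T\D_{x_T}$ contains $\Phi(\theta)$ whenever $h(\theta)\ne0$. So it suffices to show that every $(a,b)\in\R^\kappa\times\R$ with $a\ne0$ and $b\ne0$ has a positive multiple in the range of $h$.

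Replacing $\theta$ by $-\theta$ and permuting the $\theta_j$, we may assume that $b>0$ and $|a_1|=\max_j|a_j|$. Choose $\sigma_2,\dots,\sigma_\kappa\in\{-1,1\}$ whose sum $\sigma$ is $0$ or $1$. For $\phi\in(0,\pi)$, put $\lambda\triangleq\sin\phi/|a_1|>0$, and define $\theta\in\mathbb T^\kappa$ by
$$
\cos\theta_j=\lambda a_j\ \ (1\le j\le\kappa),\qquad\sin\theta_1=\cos\phi,\qquad\sin\theta_j=\sigma_j\sqrt{1-\lambda^2a_j^2}\ \ (j\ge2).
$$
Then $h(\theta)=\lambda\,(a,\psi(\phi))$, where $\psi$ is continuous on $(0,\pi)$ and
$$\psi(\phi)=\frac{\cos\phi+\sigma+O(\lambda^2)}{\lambda}.$$
As $\phi\to0$, we have $\psi\to+\infty$. As $\phi\to\pi$, we have $\cos\phi=-1+O(\lambda^2)$. So $\psi$ tends to $-\infty$ if $\sigma=0$, and to $0$ if $\sigma=1$. In both cases, $\psi$ takes the value $b$.
\end{proof}

\section{Examples}\label{examples}

\subsection{The smallest system with unboundedly many directions}

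Let $n=4$ and $m=2$. We identify $\R^2$ with $\mathbb C$ and drive two oscillators with the same control:
$$
\zeta_1'=-i\pi(\sqrt2+1)\zeta_1+u,\qquad\zeta_2'=-i\pi(\sqrt2-1)\zeta_2+u,\qquad|u|\le1.
$$
This system satisfies $\K$. For $z=\frac1{2i}(1,-1)$, we find $f_z(s)=\sin(\pi s)\,e^{i\pi\sqrt2s}$. Along the ray of Lemma \ref{basic}$(i)$, the optimal control turns at constant speed and reverses whenever the remaining time is a positive integer. Thus
$$\D_{x_T}=\{(-1)^ke^{i\pi\sqrt2k}:k\in\mathbb Z,\ 0<k<T\}.$$
No switching direction is ever repeated, and these directions become dense in the circle as $T\to+\infty$.

\subsection{Fully actuated second order systems}\label{ex2}

Let $m\ge2$ and $A_1,A_2\in\R^{m\times m}$, and consider
$$q''=A_1q+A_2q'+u,\qquad q\in\R^m,\qquad\|u\|\le1.$$
With the state $x=(q,q')$, we have $n=2m$, and $\K$ holds. Here $\ker B^\top=\R^m\times\{0\}$ and $B^\top A^\top(p,0)=p$. By Lemma \ref{basic}$(iii)$, every unit vector is a switching direction for some initial state. On the other hand, Theorem \ref{upper} gives
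$$\cN(\D_{x_0},\eps)\le C\eps^{-[m/2]}\quad\mbox{for all}\ x_0\in\cX\ \mbox{and}\ \eps\in(0,1).$$
For example, when $m=3$, the switching directions of any one optimal control can be covered by $C/\eps$ caps of radius $\eps$, however long the control lasts. Covering the sphere takes at least $c/\eps^2$ such caps.

\section{Further information on the dependence on the system}\label{further}

The exceptional intervals in the proof of Theorem \ref{upper} become long when two elements of $\mathcal B$ are close. This reflects a real effect: slow damping can supply one more dimension if the system is chosen after $\eps$.

\begin{theorem}\label{uniform}
Let $2\le m\le n-2$ and $\kappa^*\triangleq\min\{m-1,\ n-m-1,\ \kappa+1\}$. There are $c,C>0$, depending only on $n$ and $m$, such that
$$
c\,\eps^{-\kappa^*}\le\sup_{(A,B)}\ \sup_{x_0\in\cX}\cN(\D_{x_0},\eps)\le C\eps^{-\kappa^*}\quad\mbox{for all}\ \eps\in(0,1),
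$$
where the first supremum is over all pairs satisfying $\K$.
\end{theorem}

Two comments relate this to Section 1.
\begin{enumerate}
\item[($\mathbf e_1$)] We have $\kappa^*=\kappa+1$ if $\min\{m,n-m\}\ge\kappa+2$, and $\kappa^*=\kappa$ otherwise.
\item[($\mathbf e_2$)] The exponents first differ at $(n,m)=(6,3)$, where $\kappa=1$ and $\kappa^*=2$.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{uniform}]
\emph{Step 1. The upper bound.} Lemma \ref{basic}$(iii)$ gives the bound with the exponent $\min\{m,n-m\}-1$. To get the exponent $\kappa+1$, note that by \eqref{inD},
$$\D_{x_0}\subset Y\triangleq\overline{\bigcup_{s\in\R}D(e^{Hs}z)}.$$
For each of the finitely many values of $(r,r')$, the sets $Y$ belong to one family definable in the real exponential field. Its parameters are $B$, $z$, the matrices $\Pi_j$ and $X_j$, and the real and imaginary parts of the $\lambda_j$. This field is o-minimal \cite{Wil}.

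We use three properties of o-minimal structures \cite[Chapters 3 and 4]{vdD}. The union of a definable one-parameter family of sets of dimension at most $\kappa$ has dimension at most $\kappa+1$. Taking the closure preserves the dimension. The number of connected components is bounded in a definable family.

By the first two properties and Lemma \ref{dim}, $|\pi_JY|=0$ when $\sharp J>\kappa+1$. By the third, the number of components of any affine section of $Y$ is bounded in terms of $n$ and $m$. Lemma \ref{grid} now gives $\cN(Y,\eps)\le C(n,m)\eps^{-\kappa-1}$.

\smallskip
\noindent\emph{Step 2. The lower bound.} If $\kappa^*=\kappa$, we apply Theorem \ref{lower}. So suppose that $\min\{m,n-m\}\ge\kappa+2$. If $\kappa=1$, take $\ell=m_0=3$ and
$$\tilde h(\tau,\theta)\triangleq(e^{-\tau}\cos\theta_1,\ e^{-\tau}\sin\theta_1,\ 1).$$
If $\kappa\ge2$, take $\ell=2\kappa$, so that $m_0=\min\{m,2\kappa\}\ge\kappa+2$, and
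$$
\tilde h(\tau,\theta)\triangleq(e^{-\tau}\cos\theta_1,\ \cos\theta_2,\dots,\cos\theta_\kappa,\ e^{-\tau}\sin\theta_1,\ \sin\theta_2,\dots,\sin\theta_{m_0-\kappa}).
$$
Let $\omega$ and $\theta^0$ be as in the proof of Theorem \ref{lower}. At $(0,\theta^0)$, the partial derivatives of $\tilde h$ are $-e_1,\dots,-e_{\kappa+1}$, and its $(\kappa+2)$-th entry is $1$. So $\tilde\Phi\triangleq\tilde h/\|\tilde h\|$ is bi-Lipschitz near this point. Given $\eps\in(0,1)$, we can therefore choose a finite set $Z\subset[0,1]\times\mathbb T^\kappa$ with $\sharp Z\ge c\eps^{-\kappa-1}$, whose images under $\tilde\Phi$ have mutual distances at least $3\eps$.

For $\alpha>0$, Lemma \ref{realize} applies to $g(s)\triangleq\tilde h(\alpha s,\pi s\omega)$. It gives a system and a ray with
$$\tilde\Phi(2\alpha k,2\pi k\omega)\in\D_{x_T}\quad\mbox{for}\ 1\le k<T/2.$$
For every $\delta>0$, there is $N$ such that any $N$ consecutive terms of $(2\pi k\omega)_k$ come within $\delta$ of every point of $\mathbb T^\kappa$. Hence the distance from each point of $Z$ to $\{(2\alpha k,2\pi k\omega):k\ge1\}$ tends to $0$ as $\alpha\to0$. For small $\alpha$ and then large $T$, every point of $\tilde\Phi(Z)$ is within $\eps$ of $\D_{x_T}$. This gives $\cN(\D_{x_T},\eps)\ge\sharp Z$.
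\end{proof}

\section{Appendix}\label{appendix}

The following lemma is a version of the entropy estimates of Vitushkin and Ivanov; see \cite{YC} for the general theory. We include a short proof.

\begin{lemma}\label{grid}
Let $Y\subset\R^m$ be compact. Suppose that, for every $J\subset\{1,\dots,m\}$ (including $J=\emptyset$) and every $\zeta\in\R^J$, the set $Y\cap\pi_J^{-1}(\zeta)$ has at most $b$ connected components. Then, for all $\eps>0$,
$$\cN(Y,\eps)\le C(m)\,b\Big(1+\sum_{J\ne\emptyset}\eps^{-\sharp J}|\pi_JY|\Big).$$
\end{lemma}

\begin{proof}
For $a\in[0,\eps)^m$, consider the tiling of $\R^m$ by closed cubes of side $\eps$ with vertices in $a+\eps\mathbb Z^m$. We call a set $\pi_J^{-1}(\zeta)$ with $\zeta\in\pi_Ja+\eps\mathbb Z^J$ a \emph{$J$-flat}. The only $\emptyset$-flat is $\R^m$. For $J\ne\emptyset$, the number of $J$-flats meeting $Y$ has the mean value $\eps^{-\sharp J}|\pi_JY|$ with respect to $a$. So we can fix $a$ such that the total number $N$ of flats meeting $Y$ is at most $1+\sum_{J\ne\emptyset}\eps^{-\sharp J}|\pi_JY|$.

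For each cube that meets $Y$, choose a closed face $F$ of least dimension that meets $Y$; the cube itself counts as a face. Let $L$ be the flat spanned by $F$. Since $Y$ misses the relative boundary of $F$, the set $Y\cap F$ is both open and closed in $Y\cap L$. So the relative interior of $F$ contains a connected component of $Y\cap L$. Distinct faces have disjoint relative interiors, and hence at most $bN$ faces are chosen.

Each face belongs to at most $2^m$ cubes, so at most $2^mbN$ cubes meet $Y$. In each cube, the number of points with mutual distances at least $\eps$ is bounded in terms of $m$. The lemma follows.
\end{proof}

\end{document}
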